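# Exact Rank Recovery under an Arbitrary Full-Rank Design: A Sharp Threshold at Low Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-response regression, least squares rank minimization returns the oracle estimator once it is told the true rank. We ask how weak the coefficient matrix can be before that rank can no longer be found from the data. For a design $A$ of full column rank, $k$ responses and noise variance $\sigma^2$, the critical level is
$$\theta_*=\sigma\big(k\operatorname{tr}(A^TA)^{-2}\big)^{1/4}.$$
Computationally, we estimate the characteristic polynomial of the coefficient Gram matrix without bias and count its complex roots outside a disc. Theoretically, suppose that $k$ and the stable rank of $(A^TA)^{-1}$ diverge, and that the errors are independent with uniformly integrable fourth powers. If the rank is of smaller order than both quantities, the count equals the rank with probability tending to one whenever the nonzero singular values exceed $(1+\epsilon)\theta_*$. Above $(\sqrt3+\epsilon)\theta_*$ it does so at every rank. Below $(1-\epsilon)\theta_*$, no method is uniformly consistent under Gaussian errors. Neither the condition number nor the aspect ratios are restricted. In contrast, every rule based on the residual sums of squares of the least squares path can need a signal that is larger by an unbounded factor.

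**Keywords:** Rank minimization, exact recovery, sharp threshold, characteristic polynomial

## 1. INTRODUCTION

The rank of a regression matrix is the number of linear combinations of the predictors that act on a multivariate response. Determining it has been a basic problem of multivariate analysis since Anderson [1]. This article studies when it can be determined exactly.

Consider the model
$$Z=A\Theta^0+e,\qquad e=\sigma E\Sigma^{1/2},\tag{1}$$
where $Z\in\mathbb R^{n\times k}$, the design $A\in\mathbb R^{n\times p}$ is fixed, and $\Theta^0\in\mathbb R^{p\times k}$ has unknown rank $r_0$. The entries of $E$ are independent with mean zero and variance one. The matrix $\Sigma$ is known and positive definite, the standard case being $\Sigma=I_k$. We take $\sigma$ as known until Section 5. We assume $r(A)=p$, since otherwise $r_0$ is not identifiable.

Least squares rank minimization computes
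$$\hat\Theta^s\in\arg\min_{r(\Theta)\le s}\|A\Theta-Z\|_F^2.\tag{2}$$
Xiang, Zhu, Shen and Ye [21] gave a closed form and a path algorithm for (2), and argued that it recovers the rank optimally among all methods. Their analysis is carried out at $s=r_0$. It leaves open when the data can supply this value, and whether the least squares path is the right place to look for it.

Two approaches to choosing $s$ have been studied. The first penalizes the residual sum of squares along the path [9, 10, 5]. It is rank consistent when the nonzero singular values of $A\Theta^0$ exceed a multiple of $\sigma(\sqrt p+\sqrt k)$ [9, 5]. Turning this into a condition on $\Theta^0$ costs a factor $1/\sigma_{\min}(A)$. The second approach thresholds the singular values of the ordinary least squares estimator [14, 23].

On the theoretical side, sharp thresholds are known for spiked models with isotropic noise and fixed rank [3, 4, 18, 19], which correspond to orthogonal designs. For heteroscedastic noise, optimal spectral methods are known when the signal is oriented at random relative to the noise [12, 22]. A coefficient matrix, however, may be aligned with the design in any way.

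We give an answer that is uniform over designs and alignments. Put $W=(A^TA)^{-1}$ and
$$\theta_*=\sigma\big(\operatorname{tr}W^2\,\operatorname{tr}\Sigma^2\big)^{1/4},\qquad d=\min\left\{\frac{\operatorname{tr}W^2}{\|W\|^2},\ \frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2}\right\}.\tag{3}$$
Computationally, we construct one polynomial whose roots yield a whole path of rank estimates. Theoretically, we show that when $d\to\infty$ and $r_0=o(d)$, exact recovery under Gaussian errors has a sharp threshold at $\theta_*$, and that our method attains it. With no restriction on the rank, the threshold lies between $\theta_*$ and $\sqrt3\,\theta_*$. The upper bounds need only a fourth-moment condition. For $\Sigma=I_k$, we also show that rules based on the residual sums of squares fail below $\sigma(pk)^{1/4}/\sigma_{\min}(A)$. This exceeds $\theta_*$ unless $A^TA$ is a multiple of the identity.

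Several ingredients have precedents.

- For $k=1$, the quantity $\theta_*$ is the detection rate under unequal variances in [15]. Our lower bound combines a prior of that type with the usual second moment method [19].
- For diagonal $W$ and $\Sigma$, the number $\theta_*^2$ is the norm of the variance profile of the least squares estimator. That norm governs non-backtracking methods for sparse matrices with independent entries and delocalized low-rank signals [20, 7].
- For orthogonal designs and $\Sigma=I_k$, our polynomial inverts a finite free convolution in the sense of [11].
- Excluding outliers through tightness of a characteristic polynomial and a zero-free limit is the strategy of Bordenave, Chafaï and García-Zelada [6]. Our proof also uses anticommuting variables as in [8], the invariance principle [16], and contraction estimates as in [17].

The main new estimate is Lemma 2, a second moment bound in which no dimension appears.

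Section 2 defines the polynomial and Section 3 locates its roots. Section 4 contains the upper and lower bounds for rank recovery, and Section 5 treats tuning. All proofs are in Section 6. Section 7 evaluates the thresholds for several designs, and Section 8 concludes.

**Notation.** Table 1 lists the main symbols. Limits are taken along an arbitrary sequence of models (1), in which every quantity may vary.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $Y$ | The ordinary least squares estimator $WA^TZ$ |
| $\theta_1\ge\theta_2\ge\cdots$ | The singular values of $\Theta^0$ |
| $\theta_{\min}$ | The smallest nonzero one ($\infty$ if $\Theta^0=0$) |
| $\chi(\lambda)$ | $\det(\lambda I_p-\Theta^0\Theta^{0T})$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | The operator and Frobenius norms |
| $[a^jb^j]q$ | The coefficient of $a^jb^j$ in $q$ |

## 2. PROPOSED METHOD: AN UNBIASED CHARACTERISTIC POLYNOMIAL

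The rank $r_0$ is the number of nonzero roots of $\chi$. The matrix $YY^T$ estimates $\Theta^0\Theta^{0T}$ with bias $\sigma^2\operatorname{tr}(\Sigma)W$. This is generally not a multiple of the identity, so shifting a threshold does not remove it. We remove the bias from the polynomial instead. Define
$$\hat\chi(\lambda)=\sum_{j=0}^{\min(p,k)}\sigma^{2j}\,j!\;[a^jb^j]\det\begin{pmatrix}\lambda I_p+aW&-Y\\-Y^T&I_k+b\Sigma\end{pmatrix}.\tag{4}$$

**THEOREM 1.** *The polynomial $\hat\chi$ is monic of degree $p$. Under (1), $\mathbb E\hat\chi(\lambda)=\chi(\lambda)$ for every $\lambda\in\mathbb C$.*

For a radius $L>0$, our rank estimator is
$$\hat r(L)=\text{the number of roots of }\hat\chi\text{ with }|\lambda|>L,$$
counted with multiplicity.

**Algorithm 1** Rank recovery and estimation

**Input:** $A$, $Z$, $\Sigma$, $\sigma$, $L$

1. Compute $W$ and $Y$.
2. Evaluate the determinant in (4) on a $(p+1)\times(p+1)\times(k+1)$ grid of values of $(\lambda,a,b)$, and interpolate.
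3. Form $\hat\chi$ and count its roots outside the disc of radius $L$.
4. **Return** $\hat r(L)$ and the solution $\hat\Theta^{\hat r(L)}$ of (2).

**Remark 1.** For $k=1$ and $\Sigma=1$, the only root that can be nonzero is the familiar statistic $\|Y\|^2-\sigma^2\operatorname{tr}W$. For larger $k$ the roots need not be real.

**Remark 2.** Steps 1–3 take polynomially many arithmetic operations, since roots in a disc can be counted by the classical Schur–Cohn procedure. Step 4 uses the closed form in [21]. We do not study floating-point stability.

## 3. ROOT SEPARATION AND SOLUTION PATH

The polynomial does not depend on $L$. Hence the moduli of its roots give the entire nonincreasing path $L\mapsto\hat r(L)$. This section identifies radii at which the path is correct.

From now on we impose the following moment condition.

**(M)** $\mathbb EE_{ij}^4\le\kappa$ for all $i,j$. In limit statements, $\kappa$ is fixed and the variables $E_{ij}^4$ are uniformly integrable along the sequence.

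This holds, for example, if all entries have one fixed law with a finite fourth moment. Let $\varphi_L(x)=(L+x)/(L-x)^2$, applied to symmetric matrices through their eigenvalues, and set
$$\Gamma(L)=\frac{\theta_*^2}{2}\left\{\frac{\operatorname{tr}\big[W^2\varphi_L(\Theta^0\Theta^{0T})\big]}{\operatorname{tr}W^2}+\frac{\operatorname{tr}\big[\Sigma^2\varphi_L(\Theta^{0T}\Theta^0)\big]}{\operatorname{tr}\Sigma^2}\right\}.\tag{5}$$

**THEOREM 2 (ROOT SEPARATION).** *Assume (M), fix $\epsilon\in(0,1)$, and let $d\to\infty$. Suppose that*
$$L\ge\epsilon\theta_*^2,\qquad |\theta_j^2-L|\ge\epsilon L\ \text{ for all }j,\qquad\Gamma(L)\le1-\epsilon.$$
*Then $\hat r(L)=\#\{j:\theta_j^2>L\}$ with probability tending to one.*

If $\Theta^0=0$, then $\Gamma(L)=\theta_*^2/L$. Thus the roots produced by pure noise are asymptotically confined to the disc of radius $\theta_*^2$. The theorem does not require $\Theta^0$ to have low rank or bounded norm.

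## 4. STATISTICAL PROPERTIES

We first give conditions for exact recovery.

**THEOREM 3 (EXACT RECOVERY).** *Assume (M).*

*(1) Fix $\epsilon\in(0,1]$, put $L=(1+\epsilon)\theta_*^2$, and let $d\to\infty$. Suppose that $\theta_{\min}^2\ge(1+2\epsilon)\theta_*^2$, and that at most $\epsilon^3d/20$ of the numbers $\theta_j^2$ lie in $(0,3L)$. Then $\mathbb P(\hat r(L)=r_0)\to1$. In particular, this holds in each of the following cases:*

- *$\theta_{\min}^2\ge(1+2\epsilon)\theta_*^2$ and $r_0\le\epsilon^3d/20$;*
- *$\theta_{\min}^2\ge3(1+\epsilon)\theta_*^2$, with $r_0$ arbitrary.*

*(2) For all dimensions, ranks and $L>0$ with $\theta_{\min}^2\ge6L$,*
$$\mathbb P(\hat r(L)\ne r_0)\le C\sqrt\kappa\,\theta_*^2/L,$$
*where $C$ is an absolute constant.*

For the converse, call an estimator *residual-based* if it depends on $Z$ only through the numbers $\|Z-A\hat\Theta^s\|_F^2$, $0\le s\le\min(p,k)$. This class contains the rank-penalized form of (2), the selectors of [9, 10, 5], and every rule based on the singular values of the fitted matrix $AY$. Put
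$$\theta_{\rm LS}=\sigma(pk)^{1/4}/\sigma_{\min}(A).$$

**THEOREM 4 (LOWER BOUNDS).** *Let $E$ be Gaussian, $0\le r<\min(p,k)$ and $\theta>0$. Let $\tilde r$ be any estimator, possibly randomized, which may use $A,\Sigma,\sigma,\theta$ and $r$. Let $\delta$ be its worst error probability over matrices of rank $r$ or $r+1$ whose nonzero singular values all equal $\theta$. Set*
$$\gamma=\frac{(\theta/\theta_*)^4}{(1-r/p)(1-r/k)}.$$

*(1) We have $\delta\ge\frac14\max\{\sqrt{(1-\gamma)_+},\ e^{-d\gamma/2}\}$.*

*(2) If $\Sigma=I_k$ and $\tilde r$ is residual-based, then $\delta\ge\frac14\sqrt{(1-\gamma')_+}$, where $\gamma'$ is defined as $\gamma$ with $\theta_{\rm LS}$ in place of $\theta_*$.*

Table 2 combines the two theorems, using Theorem 4 with $r=0$. Its last row uses Theorem 3(2) with $L=\theta^2/6$.

**Table 2: Uniformly consistent rank recovery over $\{r_0\le R,\ \theta_{\min}\ge\theta\}$, for Gaussian errors, $R\ge1$ and fixed $\epsilon>0$**

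| Regime | Achieved by $\hat r$ | Impossible for any method |
|---|---|---|
| $d\to\infty$, $R=o(d)$ | $\theta\ge(1+\epsilon)\theta_*$ | $\theta\le(1-\epsilon)\theta_*$ |
| $d\to\infty$, any $R$ | $\theta\ge(\sqrt3+\epsilon)\theta_*$ | $\theta\le(1-\epsilon)\theta_*$ |
| $d$ bounded, any $R$ | $\theta/\theta_*\to\infty$ | $\theta/\theta_*\not\to\infty$ |

**Remark 3.** The same table describes exact reconstruction of the oracle estimator $\hat\Theta^{r_0}$, the goal of [21]. Algorithm 1 returns it whenever $\hat r=r_0$. Conversely, it has rank $r_0$ almost surely under Gaussian errors, so any method that reproduces it also recovers the rank.

## 5. TUNING

The radius $(1+\epsilon)\theta_*^2$ involves neither the rank nor the signal strength, and needs no tuning sample. If $\sigma$ is unknown, use
$$\hat\sigma^2=\frac{\|(Z-AY)\Sigma^{-1/2}\|_F^2}{(n-p)k}.$$

**THEOREM 5.** *Suppose that $n>p$ and that $p/(n-p)$ is bounded. Then Theorem 2 and Theorem 3(1) remain true when the estimator is computed with $\hat\sigma^2$ in place of $\sigma^2$ in (4), and with radius $L\hat\sigma^2/\sigma^2$.*

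For $L=(1+\epsilon)\theta_*^2$, this radius does not involve $\sigma$.

## 6. PROOF OF THEOREMS

We begin with a normalization and three lemmas.

Replacing $(W,\Sigma,\sigma^2)$ by $(cW,c'\Sigma,\sigma^2/(cc'))$ leaves (4) unchanged. Multiplying $Y$ and $\sigma$ by $c$ multiplies its roots by $c^2$. Except in Section 6.4, we may therefore assume
$$Y=\Theta^0+BE\Sigma^{1/2},\qquad BB^T=W,\qquad \sigma=\|W\|_F=\|\Sigma\|_F=1.$$
Then $\theta_*=1$ and $\|W\|,\|\Sigma\|\le d^{-1/2}$. Define
$$\mathcal E=\begin{pmatrix}0&E\\E^T&0\end{pmatrix},\qquad\mathcal T=\begin{pmatrix}0&\Theta^0\\\Theta^{0T}&0\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}B&0\\0&\Sigma^{1/2}\end{pmatrix},$$
and $G(z)=\mathcal B^T(zI-\mathcal T)^{-1}\mathcal B$.

The matrices $\mathcal E$ and $G(z)$ are indexed by the disjoint union of the row indices $i\le n$ and the column indices $j\le k$. Let $\Pi_1,\Pi_2$ be the coordinate projections onto these two sets, and let $G_{11},G_{12},G_{21},G_{22}$ denote the corresponding blocks. We call a pair $x=(i,j)$ a *site*.

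For a complex symmetric $G$ and a diagonal $D$, the polynomial $\det(I+G(D-\mathcal E))$ has degree at most two in each $E_x$, because $E_x$ enters through a matrix of rank two. Expand it in monomials and replace every $E_x^2$ by $E_x^2-1$. Call the result $F(G,D)$, and write
$$F(G)=F(G,0),\qquad\Lambda(G)=\tfrac12\|G\|_F^2.$$
By independence, $\mathbb EF(G)=1$.

A standard complex Gaussian variable $\xi$, with $\mathbb E|\xi|^2=1$, satisfies
$$\mathbb E_\xi\,e^{\xi u+\bar\xi v}=e^{uv}\tag{6}$$
for scalars $u,v$, and also for commuting nilpotent elements.

**LEMMA 1.** *Let $\hat\chi_s$ be (4) with $s$ in place of $\sigma^2$. Suppose $|z|>0$ is not a singular value of $\Theta^0$. Then for all $\alpha,\beta\in\mathbb C$,*
$$\frac{\hat\chi_{1+\alpha\beta}(z^2)}{\chi(z^2)}=\mathbb E_\xi F\big(G(z),\ \alpha\xi\Pi_1+\beta\bar\xi\Pi_2\big).\tag{7}$$
*In particular, $\hat\chi(z^2)/\chi(z^2)=F(G(z))$. Moreover, $\Lambda(G(z))\le\Gamma(|z|^2)$.*

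PROOF. Consider the matrix $zI-\mathcal T+\mathcal B(a\Pi_1+b\Pi_2-\mathcal E)\mathcal B^T$. Multiply its first block row by $z$ and divide its second block column by $z$. The result is the matrix in (4) at $(z^2,za,b/z)$. The substitution $(a,b)\mapsto(za,b/z)$ does not change the coefficient of $a^jb^j$. Hence, with $G=G(z)$,
$$\frac{\hat\chi_s(z^2)}{\chi(z^2)}=\sum_js^jj!\,[a^jb^j]\det\big(I+G(a\Pi_1+b\Pi_2-\mathcal E)\big).\tag{8}$$

We evaluate the right side for any symmetric $G$, which by continuity may be taken invertible. Introduce anticommuting generators $\psi_v^+,\psi_v^-$ for each index $v$, and put $\nu_v=\psi_v^+\psi_v^-$. Write $\psi^+X\psi^-=\sum_{u,v}X_{uv}\psi_u^+\psi_v^-$. The coefficient of $\prod_v\nu_v$ in $e^{\psi^+X\psi^-}$ is $\det X$.

Let $\langle q\rangle$ be $\det G$ times the coefficient of $\prod_v\nu_v$ in $e^{\psi^+G^{-1}\psi^-}q$. Then
$$\langle e^{\psi^+X\psi^-}\rangle=\det(I+GX).$$
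We have $\psi^+\mathcal E\psi^-=\sum_xE_x\phi_x$, where $\phi_x=\psi_i^+\psi_j^-+\psi_j^+\psi_i^-$. These elements commute, and $\phi_x^2=-2\nu_i\nu_j$ and $\phi_x\nu_i\nu_j=0$. Thus $e^{-E_x\phi_x}=1-E_x\phi_x-E_x^2\nu_i\nu_j$. With $N_1=\sum_i\nu_i$ and $N_2=\sum_j\nu_j$, we obtain
$$\begin{aligned}F(G,D)&=\Big\langle e^{\psi^+D\psi^-}\prod_x\big(1-E_x\phi_x-(E_x^2-1)\nu_i\nu_j\big)\Big\rangle\\&=\big\langle e^{\psi^+(D-\mathcal E)\psi^-+N_1N_2}\big\rangle.\end{aligned}\tag{9}$$
The right side of (8) equals $\langle e^{-\psi^+\mathcal E\psi^-+sN_1N_2}\rangle$. Now (7) follows from (6) and (9).

For the last claim, put $\mathcal W=\operatorname{diag}(W,\Sigma)$ and $R=(zI-\mathcal T)^{-1}$. Since $R$ is normal, the Cauchy–Schwarz inequality gives
$$\|G(z)\|_F^2=\operatorname{tr}(R\mathcal WR^*\mathcal W)\le\operatorname{tr}(\mathcal W^2R^*R).$$
Odd functions of $\mathcal T$ have zero diagonal blocks. The even part of $y\mapsto|z-y|^{-2}$ is $(|z|^2+y^2)/|z^2-y^2|^2$, which is at most $\varphi_{|z|^2}(y^2)$. Comparison with (5) completes the proof. □

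**LEMMA 2.** *Let $G$ be complex symmetric, $D$ diagonal and $\Lambda=\Lambda(G)$. If $t>1$ and $t\Lambda<1$, then with $K=\kappa t/(t-1)$,*
$$\mathbb E|F(G,D)|^2\le(1-t\Lambda)^{-4}\exp\big\{e^8K\Lambda^2+2|\operatorname{tr}GD|+2\|GD\|_F^2\big\}.$$

PROOF. We may again take $G$ invertible.

*Step 1: two copies.* Write
$$F(G,D)=\sum_{U,V}c_{U,V}\prod_{x\in U}E_x\prod_{x\in V}(E_x^2-1),$$
where $U,V$ are disjoint sets of sites. Since $|u+v|^2\le t|u|^2+\frac t{t-1}|v|^2$, the Gram matrix of $(1,E_x,E_x^2-1)$ is at most $\operatorname{diag}(1,t,2t^2+K)$ in the semidefinite order. Tensor products preserve this order, so
$$\mathbb E|F(G,D)|^2\le\sum_{U,V}|c_{U,V}|^2\,t^{|U|}(2t^2+K)^{|V|}.$$
Introduce a second, primed family of generators associated with $\overline G$, and let $\langle\!\langle\cdot\rangle\!\rangle$ be the product functional. We have
$$1+t\phi_x\phi_x'+(2t^2+K)\nu_i\nu_j\nu_i'\nu_j'=e^{t\phi_x\phi_x'}(1+K\nu_i\nu_j\nu_i'\nu_j').$$
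By (9), the last sum therefore equals
$$\Big\langle\!\!\Big\langle e^{\psi^+D\psi^-+\psi'^+\overline D\psi'^-}\,e^{t\sum_x\phi_x\phi_x'}\prod_x(1+K\nu_i\nu_j\nu_i'\nu_j')\Big\rangle\!\!\Big\rangle.\tag{10}$$

*Step 2: reduction to four Gaussian variables.* Since $\phi_x=\sum_{a=\pm}a\,\psi_i^a\psi_j^{-a}$,
$$\sum_x\phi_x\phi_x'=\sum_{a,b=\pm}u_{ab}v_{ab},\qquad u_{ab}=\sum_i\psi_i^a\psi_i'^{\,b},\qquad v_{ab}=-ab\sum_j\psi_j^{-a}\psi_j'^{\,-b}.$$
Let $\Xi=(\xi_{ab})$ be a $2\times2$ matrix of independent standard complex Gaussian variables. By (6),
$$e^{t\sum_x\phi_x\phi_x'}=\mathbb E_\Xi e^{q_\Xi},\qquad q_\Xi=\sqrt t\sum_{a,b}(\xi_{ab}u_{ab}+\bar\xi_{ab}v_{ab}).$$

For diagonal $D_1,D_2$, put $\Phi=\langle\!\langle\exp(\psi^+D_1\psi^-+\psi'^+D_2\psi'^-+q_\Xi)\rangle\!\rangle$. The exponent is quadratic in the generators. Hence $\Phi$ is the ratio of Pfaffians $\operatorname{Pf}(\mathbb A+\mathbb X)/\operatorname{Pf}(\mathbb A)$, where
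$$\mathbb A=\begin{pmatrix}J\otimes G^{-1}&0\\0&J\otimes\overline G^{-1}\end{pmatrix},\qquad\mathbb X=\begin{pmatrix}J\otimes D_1&X\\-X^T&J\otimes D_2\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Here $X=\sqrt t\,(\Xi\otimes\Pi_1+\tilde\Xi\otimes\Pi_2)$ with $\tilde\Xi_{-a,-b}=-ab\,\bar\xi_{ab}$, so $\|\tilde\Xi\|_F=\|\Xi\|_F$.

Thus $\Phi^2=\det(I+T)$ with $T=\mathbb A^{-1}\mathbb X$. The diagonal blocks of $T$ are $I_2\otimes GD_1$ and $I_2\otimes\overline GD_2$. Each off-diagonal block has squared Frobenius norm $2t\Lambda\|\Xi\|_F^2$.

Applying $\log y\le y-1$ to the squared singular values of $I+T$ gives $|\det(I+T)|\le\exp(\operatorname{Re}\operatorname{tr}T+\frac12\|T\|_F^2)$. Consequently,
$$\log|\Phi|\le t\Lambda\|\Xi\|_F^2+|\operatorname{tr}GD_1|+|\operatorname{tr}\overline GD_2|+\tfrac12\|GD_1\|_F^2+\tfrac12\|\overline GD_2\|_F^2.\tag{11}$$

*Step 3: the remaining product.* Expand the product in (10) over sets $S$ of sites. Since $\nu_v^2=0$, only sets with $2|S|$ distinct endpoints contribute. Take $D_1=D+\operatorname{diag}(y)$ and $D_2=\overline D+\operatorname{diag}(y')$, with $y,y'$ supported on these endpoints. For fixed $\Xi$, the term belonging to $S$ is $K^{|S|}$ times the coefficient of $\prod_vy_vy_v'$ in $\Phi$.

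Let $g_v$ be the norm of column $v$ of $G$. On the torus $|y_v|=|y_v'|=1/g_v$, both $|\operatorname{tr}G\operatorname{diag}(y)|$ and $\|G\operatorname{diag}(y)\|_F^2$ are at most $2|S|$, and likewise for $y'$. By (11) and Cauchy's estimate, the term has modulus at most
$$\exp\big\{t\Lambda\|\Xi\|_F^2+2|\operatorname{tr}GD|+2\|GD\|_F^2\big\}\prod_{(i,j)\in S}e^8Kg_i^2g_j^2.$$
The sum over $S$ of the last product is at most $\exp(e^8K\sum_ig_i^2\sum_jg_j^2)\le\exp(e^8K\Lambda^2)$. Finally, $\mathbb Ee^{t\Lambda\|\Xi\|_F^2}=(1-t\Lambda)^{-4}$. □

Near the threshold, $F$ is not close to one, so Rouché's theorem does not apply directly. The next lemma shows that $F$ nevertheless stays away from zero.

**LEMMA 3.** *Fix $\Lambda_0\in(0,1)$. Let $G$ run through a sequence of complex symmetric matrices with $\Lambda(G)\le\Lambda_0$ and $\|G\|\to0$. Suppose that $f(\tau)=F(\tau G)$ converges in distribution, locally uniformly on $|\tau|<\Lambda_0^{-1/2}$. Then its limit $f_\infty$ almost surely has no zero in this disc.*

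PROOF. Since $f_\infty(0)=1$, its logarithm has a Taylor series at zero. We show that
$$\big\|[\tau^\ell]\log f_\infty\big\|_{L^2}\le2\Lambda_0^{\ell/2}\qquad(\ell\ge5).\tag{12}$$
The series then converges almost surely throughout the disc, and $f_\infty$ is its exponential. Below, all degrees are fixed and constants may depend on them.

*Step 1: traces.* As formal power series,
$$\det(I-\tau G\mathcal E)=\sum_\ell\tau^\ell q_\ell=\exp\Big(-\sum_{\ell\ge1}\frac{\tau^\ell}\ell T_\ell\Big),\qquad T_\ell=\operatorname{tr}(G\mathcal E)^\ell.$$
Write $T_\ell=\sum h_\ell(x_1,\dots,x_\ell)E_{x_1}\cdots E_{x_\ell}$. Here $h_\ell=\sum_oh_{\ell,o}$, where $o$ chooses an ordering $(u_s,v_s)$ of each site $x_s=(i_s,j_s)$, and
$$h_{\ell,o}=\prod_{s=1}^\ell G_{v_su_{s+1}},\qquad u_{\ell+1}=u_1.$$
Each of the $2\ell$ indices occurs in exactly one factor. So $h_{\ell,o}$ is a tensor product of $\ell$ blocks of $G$, each with bounded Frobenius norm and operator norm $o(1)$. This has four consequences.

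(a) The tensor $h_\ell$ has bounded Euclidean norm. Its restriction to $x_s=x$ has norm $o(1)$ uniformly in $x$, because an index of one block is then fixed.

(b) Split the $\ell$ positions into two nonempty sets and view $h_\ell$ as a matrix. Every such *flattening* has operator norm $o(1)$. Indeed, for $h_{\ell,o}$ this norm is the product of the operator norms of the blocks that cross the split and the Frobenius norms of the others, and some block crosses.

(c) For $\ell\ge3$ and $s\ne s'$, the restriction to $x_s=x_{s'}$ has norm $o(1)$. At most one block joins two positions in a cycle of length at least three. So one of the pairs $(i_s,i_{s'})$ and $(j_s,j_{s'})$ lies in two different blocks $M,M'$. Equating that pair replaces $\|M\|_F\|M'\|_F$ by at most $\|M\|\|M'\|_F$.

(d) Summing over permutations $\pi$ of the positions,
$$\sum_\pi\langle h_\ell,h_\ell\circ\pi\rangle\le4\ell\Lambda_0^\ell+o(1).\tag{13}$$
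To see this, note that $\langle h_{\ell,o},h_{\ell,o'}\circ\pi\rangle$ is a product of traces of words of even length in the blocks and their conjugates. A word of length at least four has trace $o(1)$. All words have length two only if the two tensors pair the $2\ell$ indices in the same way. Given $o$, this happens for $2\ell$ choices of $(\pi,o')$, one for each starting index on the cycle, and the inner product is then $\|h_{\ell,o}\|^2$. Finally,
$$\sum_o\|h_{\ell,o}\|^2=\operatorname{tr}\begin{pmatrix}\|G_{12}\|_F^2&\|G_{22}\|_F^2\\\|G_{11}\|_F^2&\|G_{12}\|_F^2\end{pmatrix}^{\ell}.$$
The eigenvalues of this $2\times2$ matrix are $\|G_{12}\|_F^2\pm\|G_{11}\|_F\|G_{22}\|_F$. Both have modulus at most $\Lambda(G)$, which proves (13).

*Step 2: removing repeated sites.* For a polynomial $q$, let $|q|$ be the Euclidean norm of its coefficients. Let $I_x(q)$ be the sum of the squared moduli of the coefficients of monomials involving site $x$. In bounded degree, $\sum_xI_x(q)\le C|q|^2$ and $|qq'|\le C|q||q'|$.

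Call a sequence of polynomials *flat* if $|q|=O(1)$ and $\max_xI_x(q)\to0$. Sums and products of flat sequences are flat. In a product $qq'$ of flat sequences, the pairs of monomials that share a site contribute squared norm at most $C\sum_xI_x(q)I_x(q')=o(1)$. By (a), every $T_\ell$ is flat, and hence so is every $q_\ell$.

Let $T_\ell^\circ$ be the square-free part of $T_\ell$. Then $T_1=T_1^\circ$ and $T_2=T_2^\circ+2\sum_xc_xE_x^2$ for some coefficients $c_x$. By (c), $|T_\ell-T_\ell^\circ|=o(1)$ for $\ell\ge3$.

Form $q_\ell^\sharp(X,X')$ from $q_\ell$ by writing $X_x$ for a first power of $E_x$ and $X_x'$ for a second power. This polynomial is affine in each pair $(X_x,X_x')$, and $[\tau^\ell]f$ is its value at the pairs $(E_x,E_x^2-1)$. Put
$$H=-\sum_{\ell\ge1}\frac{\tau^\ell}\ell T_\ell^\circ(X)-\tau^2\sum_xc_xX_x'.$$
Up to norm $o(1)$, both $q_\ell^\sharp$ and $[\tau^\ell]e^H$ consist of the same products of monomials on disjoint sites. Therefore
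$$\big|q_\ell^\sharp-[\tau^\ell]e^H\big|=o(1).\tag{14}$$

*Step 3: Gaussian replacement.* Let $(g_x,g_x')$ be independent centered Gaussian pairs with the same covariances as $(E_x,E_x^2-1)$. Substituting them does not change the limiting joint law of finitely many $q_\ell^\sharp$. This is the invariance principle of [16], and we recall the argument.

By (M), each original pair is within $\eta$ in $L^2$ of a centered pair bounded by a constant depending only on $\eta$. Passing to these pairs changes $q_\ell^\sharp$ by $O(\eta)$ in $L^2$, because monomials on different sets of sites are orthogonal. The same holds for the Gaussian counterparts, coupled with the same joint covariance.

For independent centered pairs with bounded fourth moments, a polynomial of bounded degree that is affine in each pair satisfies $\|q\|_{L^4}\le C|q|$. Now exchange the pairs one at a time. By Taylor's formula, the expectation of a test function with three bounded derivatives changes in total by $O_\eta\big(\sum_\ell\sum_xI_x(q_\ell^\sharp)^{3/2}\big)=o(1)$. Letting $\eta\to0$ proves the claim.

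*Step 4: the Gaussian limit.* Let $h$ be a homogeneous form of degree $\ell$ in independent standard Gaussian variables. Write ${:}h{:}$ for its projection on the $\ell$th Wiener chaos, and extend this linearly. We use the following facts [13, Chapter 3].

- Different chaoses are orthogonal, and $\mathbb E|{:}h{:}|^2=\sum_\pi\langle h,h\circ\pi\rangle$.
- A product of such projections is the sum, over all partial pairings of positions in different factors, of the projections of the contracted tensors.

The operation ${:}\cdot{:}$ fixes $q_\ell^\sharp(g,g')$, whose monomials are products of independent centered Gaussian variables. In bounded degree it is continuous from $|\cdot|$ to $L^2$. By (14),
$$q_\ell^\sharp(g,g')=[\tau^\ell]\,{:}e^H{:}+o_{L^2}(1).$$

The forms that make up $H$ have bounded norm, and all their flattenings have operator norm $o(1)$. For $\ell\ge3$ this follows from (b) and (c). For $\ell=2$, deleting the diagonal at most doubles the operator norm. Linear forms have no flattenings.

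Consider a partial pairing in which two forms are joined at some position, but not at all positions of both. Their contraction has norm $o(1)$, since it is bounded by a flattening norm of one form times the Euclidean norm of the other. Contract the remaining forms one at a time. Each step is a matrix product, so the norm stays $o(1)$.

Hence only pairings that join forms completely in couples survive, and each couple contributes its covariance. With $V=\mathbb E({:}H{:})^2$, this gives, coefficient by coefficient,
$$({:}H{:})^m=\sum_{j\le m/2}\frac{m!}{2^jj!\,(m-2j)!}\,V^j\,{:}H^{m-2j}{:}+o_{L^2}(1).$$
Dividing by $m!$ and summing yields ${:}e^H{:}=\exp({:}H{:}-V/2)+o_{L^2}(1)$, again coefficientwise.

For $\ell\ge5$, the $\ell$th coefficient of ${:}H{:}-V/2$ is
$$-\frac{{:}T_\ell^\circ{:}}{\ell}-\mathbf 1_{\{\ell\text{ even}\}}\frac{2}{\ell^2}\,\mathbb E({:}T_{\ell/2}^\circ{:})^2.$$
By (c) and (13), its $L^2$ norm is at most $(2\ell^{-1/2}+4\ell^{-1})\Lambda_0^{\ell/2}+o(1)$. The $\ell$th coefficient of a logarithm is a fixed polynomial in the first $\ell$ coefficients of the function. The continuous mapping theorem and Fatou's lemma now give (12). □

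### 6.1 Proof of Theorem 1

The term $j=0$ in (4) is $\det(\lambda I_p-YY^T)$, and the $j$th term has degree at most $p-j$ in $\lambda$. So $\hat\chi$ is monic of degree $p$. Lemma 1 and $\mathbb EF(G)=1$ give $\mathbb E\hat\chi(\lambda)=\chi(\lambda)$ for all large $|\lambda|$. Both sides are polynomials, so they agree everywhere. □

### 6.2 Proof of Theorem 2

Choose $\eta\in(0,\epsilon/2)$ so small that
$$\Lambda_0=(1-\epsilon)(1+\eta)(1-\eta/\epsilon)^{-2}<1.$$
Let $\mathcal A$ be the annulus $\big||\zeta|^2-1\big|<\eta$, and let $\mathcal A_0$ be the closed annulus $\big||\zeta|^2-1\big|\le\eta/2$. Put $z=\sqrt L\,\zeta$ for $\zeta\in\mathcal A$.

For $x=0$ and for every $x=\theta_j^2$, the gap assumption gives $\big||z|^2-x\big|\ge(1-\eta/\epsilon)|L-x|$. Hence, by Lemma 1,
$$\Lambda(G(z))\le\Gamma(|z|^2)\le\Lambda_0.$$
The distance from $z$ to the spectrum of $\mathcal T$ is at least $c_\epsilon\sqrt L$, and $L\ge\epsilon$. Therefore $\|G(z)\|\le C_\epsilon d^{-1/2}\to0$.

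Consider the holomorphic functions
$$f(\tau,\zeta)=F\big(\tau G(\sqrt L\,\zeta)\big),\qquad|\tau|<\Lambda_0^{-1/2},\quad\zeta\in\mathcal A.$$
By Lemma 2, their second moments are bounded on compact sets, uniformly along the sequence. The mean value inequality then bounds the second moments of their suprema on compact sets. By Montel's theorem, the sequence is tight for locally uniform convergence.

Let $f_\infty$ be a subsequential limit. By Lemma 3, almost surely $f_\infty(\cdot,\zeta)$ is zero-free for all $\zeta$ in a countable dense subset of $\mathcal A$. Since $f_\infty(0,\zeta)=1$, Hurwitz's theorem extends this to every $\zeta\in\mathcal A$. This holds for every subsequential limit, so
$$\Big(\min_{|\tau|\le1,\ \zeta\in\mathcal A_0}|f(\tau,\zeta)|\Big)^{-1}=O_{\mathbb P}(1).\tag{15}$$

In particular, the minimum is positive with probability tending to one. On this event, moving $\tau$ from $0$ to $1$ shows that $f(1,\zeta)=\hat\chi(L\zeta^2)/\chi(L\zeta^2)$ has winding number zero on $|\zeta|=1$. By the argument principle, $\hat\chi$ and $\chi$ have equally many roots in $|\lambda|<L$, and neither has a root on the circle. They have the same degree, so they also have equally many roots outside. □

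### 6.3 Proof of Theorem 3

The function $\varphi_L$ decreases on $(L,\infty)$, and
$$\varphi_L(0)=\varphi_L(3L)=1/L.\tag{16}$$

(1) Every nonzero $\theta_j^2$ is at least $(1+\epsilon/2)L$, so $\varphi_L(\theta_j^2)\le10/(\epsilon^2L)$. Each fraction in (5) is an average of values of $\varphi_L$, in which one eigenvector has weight at most $1/d$. By (16),
$$\Gamma(L)\le\frac1L\Big(1+\frac{\epsilon^3}{20}\cdot\frac{10}{\epsilon^2}\Big)=\frac{1+\epsilon/2}{1+\epsilon}\le1-\frac\epsilon4.$$
Theorem 2 now applies with $\epsilon/4$.

(2) We may assume that $\sqrt\kappa/L$ is below a small absolute constant, since otherwise the claim is trivial. If $L/2\le|z|^2\le2L$, then $\theta_{\min}^2\ge3|z|^2$. So $\Lambda(G(z))\le2/L$ by Lemma 1 and (16). Lemma 2 with $t=2$, together with $\kappa\ge1$, gives
$$\mathbb E|F(G(z))-1|^2=\mathbb E|F(G(z))|^2-1\le C\sqrt\kappa/L.$$
The function $\hat\chi/\chi$ is holomorphic on the annulus $L/2\le|\lambda|\le2L$. The mean value inequality on discs of radius $L/2$ yields
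$$\mathbb E\sup_{|\lambda|=L}|\hat\chi(\lambda)/\chi(\lambda)-1|^2\le15C\sqrt\kappa/L.$$
When the supremum is less than one, Rouché's theorem gives $\hat r(L)=r_0$. Markov's inequality finishes the proof. □

### 6.4 Proof of Theorem 4

Rotate so that $W=\operatorname{diag}(w_i)$ and $\Sigma=\operatorname{diag}(s_j)$, both in decreasing order. Let $\Theta_0$ equal $\theta I_r$ on the last $r$ rows and columns, and zero elsewhere. Put
$$\alpha^2=\sum_{i\le p-r}w_i^2\ge\Big(1-\frac rp\Big)\operatorname{tr}W^2,\qquad\beta^2=\sum_{j\le k-r}s_j^2\ge\Big(1-\frac rk\Big)\operatorname{tr}\Sigma^2.$$

(1) Take $u_i=\pm w_i/\alpha$ for $i\le p-r$ and $v_j=\pm s_j/\beta$ for $j\le k-r$, with independent uniform signs and all other coordinates zero. Then $\Theta_0+\theta uv^T$ has rank $r+1$, and all its nonzero singular values equal $\theta$.

Let $M$ be the second moment, under $\Theta_0$, of the likelihood ratio of this mixture. With an independent copy $(u',v')$,
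$$M=\mathbb E\exp\big\{\sigma^{-2}\theta^2(u^TW^{-1}u')(v^T\Sigma^{-1}v')\big\}=\mathbb Ee^{cS_1S_2},\qquad c=\frac{\theta^2}{\sigma^2\alpha\beta}.$$
Here $c^2\le\gamma$, and $S_1,S_2$ are independent weighted sums of random signs with variance one. They satisfy $\mathbb Ee^{yS_i}\le e^{y^2/2}$. For an independent standard normal $g$ and $\gamma<1$,
$$M\le\mathbb Ee^{c^2S_1^2/2}=\mathbb Ee^{cgS_1}\le\mathbb Ee^{c^2g^2/2}\le(1-\gamma)^{-1/2}.$$
The event $\{\tilde r=r+1\}$ has probability at most $\delta$ under $\Theta_0$, and at least $1-\delta$ under the mixture. The Cauchy–Schwarz inequality gives $1-\delta\le\sqrt{M\delta}$. Hence $\delta\ge1/(4M)$, which is the first bound.

For the second bound, suppose by symmetry that $d=\operatorname{tr}W^2/w_1^2$. Take $u$ to be the first coordinate vector and keep $v$ as above. Then
$$M\le\exp\{\theta^4/(2\sigma^4w_1^2\beta^2)\}\le e^{d\gamma/2}.$$

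(2) Write $A=UW^{-1/2}$ with $U^TU=I_p$. The residual sums of squares are functions of $\|(I-UU^T)Z\|_F$ and the singular values of $U^TZ$. By rotation invariance, their law depends on $\Theta$ only through the singular values of $W^{-1/2}\Theta$.

Compare $\Theta_0$ with $\Theta_1=\Theta_0+\theta e_1e_1^T$. Let $u,v$ be any unit vectors supported on the first $p-r$ and $k-r$ coordinates. Then $W^{-1/2}\Theta_1$ has the same singular values as
$$W^{-1/2}\Theta_0+\theta w_1^{-1/2}uv^T.$$
We may therefore replace $\Theta_1$ by the mixture over uniform sign vectors $u,v$ of unit length, without changing the law of $\tilde r$. The calculation in part (1) applies with every $w_i$ replaced by $w_1=\sigma_{\min}(A)^{-2}$, and gives $c^2=\gamma'$. □

### 6.5 Proof of Theorem 5

Use the normalization above, so that $\sigma=1$. The variance formula for quadratic forms gives $\mathbb E(\hat\sigma^2-1)^2\le(\kappa+1)/((n-p)k)$. Hence
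$$\hat\sigma^2=1+\hat h/\sqrt{pk},\qquad\hat h=O_{\mathbb P}(1).$$

Fix $h_0>0$. Take a complex $h$ with $|h|\le h_0$, and let $G=G(\sqrt L\,\zeta)$ with $\zeta\in\mathcal A$. Put
$$D_\xi=\frac{h\xi}{\sqrt p}\Pi_1+\frac{\bar\xi}{\sqrt k}\Pi_2.$$
The blocks $G_{11}$ and $G_{22}$ have ranks at most $p$ and $k$, and $p,k\ge d$. Thus $|\operatorname{tr}GD_\xi|\le C|\xi|$ and $\|GD_\xi\|_F\le C|\xi|/\sqrt d$. By Lemma 2,
$$\|F(G,D_\xi)\|_{L^2}\le C\exp(C|\xi|+C|\xi|^2/d).\tag{17}$$

For bounded $\xi$ and large $d$,
$$F(G,D_\xi)=\det(I+GD_\xi)\,F(G'),\qquad G'=(I+GD_\xi)^{-1}G.$$
The determinant equals $\exp(\operatorname{tr}GD_\xi+o(1))$. The matrix $G'$ is symmetric, and $\|G'-G\|_F=o(1)$. By Lemma 2, $F$ is a bounded holomorphic map into $L^2$ on each ball $\{\Lambda\le\Lambda_1\}$ with $\Lambda_1<1$. Cauchy's estimate therefore gives $\|F(G')-F(G)\|_{L^2}=o(1)$.

Integrate over $\xi$, using (17) for large $|\xi|$. By (6) and (7),
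$$\frac{\hat\chi_{1+h/\sqrt{pk}}(L\zeta^2)}{\chi(L\zeta^2)}=\exp\Big(\frac{h\operatorname{tr}G_{11}\operatorname{tr}G_{22}}{\sqrt{pk}}\Big)F(G)+o_{L^2}(1),$$
uniformly in $h$ and $\zeta$. The remainder is holomorphic in both variables. Its supremum over $|h|\le h_0/2$ and $\zeta\in\mathcal A_0$ is therefore $o_{\mathbb P}(1)$.

The exponential factor has modulus at least $e^{-h_0}$ and winding number zero. By (15) and Rouché's theorem, with probability tending to one, the left side has no zero in $\mathcal A_0$ and has winding number zero, simultaneously for all $|h|\le h_0/2$.

Since $h_0$ is arbitrary, we may substitute $h=\hat h$. The root count is then correct at every radius in $[(1-\eta/2)L,(1+\eta/2)L]$. This interval contains $L\hat\sigma^2$ with probability tending to one. This extends Theorem 2, and Theorem 3(1) follows as in Section 6.3. □

## 7. ANALYTIC EVALUATIONS

We compare the two thresholds by calculation and report no simulations. Let $\Sigma=I_k$, $p,k\to\infty$ and $r_0=o(d)$. By Theorems 3 and 4, the signal that a residual-based rule needs in the worst case exceeds ours, asymptotically, by at least the factor
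$$\frac{\theta_{\rm LS}}{\theta_*}=\Big(\frac{p\|W\|^2}{\operatorname{tr}W^2}\Big)^{1/4}.$$
Such a rule treats all $p$ directions as though they were as poorly measured as the worst one. Table 3 gives examples, in each of which $d\to\infty$.

**Table 3: Asymptotic thresholds for four designs**

| Design | $\theta_*^4/(\sigma^4k)$ | $\theta_{\rm LS}/\theta_*$ |
|---|---|---|
| $A^TA=nI_p$ | $p/n^2$ | $1$ |
| Singular values $j^{-\alpha}$, with $\alpha>0$ fixed | $p^{4\alpha+1}/(4\alpha+1)$ | $(4\alpha+1)^{1/4}$ |
| Independent $N(0,1)$ entries, $p/n\to c\in(0,1)$ | $p/(n^2(1-c)^3)$ | $\big((1+\sqrt c)^3/(1-\sqrt c)\big)^{1/4}$ |
| $m\to\infty$ singular values equal to $a$ and the rest equal to $1$, with $a^4p/m\to0$ | $m/a^4$ | $(p/m)^{1/4}$ |

The third row uses the Marchenko–Pastur law and the limit of the smallest singular value [2], with the worst case taken for the realized design. At $n=2p$ the factor is about $2.03$, so the proposed method tolerates more than four times the noise variance. The fourth row describes a design with $m$ near-collinearities. There the factor diverges whenever $m=o(p)$.

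## 8. CONCLUSION

For a design of full column rank, the signal needed for exact rank recovery is governed by $\theta_*=\sigma(\operatorname{tr}(A^TA)^{-2}\operatorname{tr}\Sigma^2)^{1/4}$. When $d\to\infty$ and $r_0=o(d)$, this is the sharp threshold under Gaussian errors. Counting the roots of an unbiased characteristic polynomial attains it, and the residual sums of squares in general do not.

Three questions remain. For ranks comparable to $d$ or larger, we locate the threshold of a general design only within a factor $\sqrt3$. The lower bounds are Gaussian, and a known non-Gaussian error law may permit weaker signals. Finally, we require the response covariance to be known up to scale.
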